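\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Generative Cooperative Networks Converge with Limited Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Cooperative Networks (GCN) train a text generator by reweighting it with a discriminator and refitting it by maximum likelihood. Their convergence theorem requires a Bayes-optimal discriminator and a lossless refit, and it gives no rate. We replace both capacity requirements by a matching condition: the discriminator is logistic, and the generator log-linear, in the same features. For any such features on a finite output space, any data distribution and any initialization covering the data, we prove that GCN converges geometrically to the maximum-likelihood generator. The model may be misspecified, and the guarantee extends to generators whose remaining layers change arbitrarily within a bounded set. We also find the exact local rate and allow small optimization errors. The matching condition is necessary among log-linear architectures: with one extra feature, even a generator able to represent the data can collapse to a single output.
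\end{abstract}

\section{Introduction}

Generative Adversarial Networks (GANs) \citep{gan} learn a distribution from the feedback of a classifier. When the outputs are discrete, one way to use this feedback is to turn it into sample weights for a likelihood objective, following \citet{norouzi} and \citet{maligan}. The Generative Cooperative Networks of \citet{gcn} take this route. At iteration $t$, a discriminator $D_t$ is trained against the generator $p_{t-1}$, and the next generator $p_t$ is fitted to $q_t\propto p_{t-1}D_t$. The main theorem of that paper (their Theorem 2.1) states that $p_t$ converges to the data distribution $p_d$, provided that $p_0$ covers $p_d$ and that, at every iteration,
\begin{equation}\label{ideal}
D_t=\frac{p_d}{p_d+p_{t-1}}\qquad\text{and}\qquad p_t=q_t .
\end{equation}

In general, each equality in \eqref{ideal} takes about one parameter per possible text. Their second theorem relaxes the first equality but keeps the second. Analyses of boosted density estimation \citep{grover,cranko} likewise keep the reweighted distribution as the next model. A generator of fixed size has to project $q_t$ back onto its own family, and the projection can undo the discriminator's correction. For log-linear generators, \citet{overkill} observed that adversarial training on the generator's own features reaches the maximum-likelihood estimate (MLE) \emph{if it converges}. To our knowledge, convergence of GCN in this setting has remained open.

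We show that GCN converges however small the two networks are, as long as their capacities match. There are three contributions:
\begin{itemize}
\item We prove global geometric convergence to the MLE with neither equality in \eqref{ideal}, for arbitrary data, with or without input contexts (Theorem~\ref{main}). The proof rests on an exact descent identity for the GAN objective that survives the projection.
\item We determine the local rate (Theorem~\ref{rate}) and show that convergence tolerates small, non-summable optimization errors in both networks (Theorem~\ref{inexact}).
\item We prove that the guarantee fails for every nontrivial pair of unequal feature spaces, and we exhibit a total mode collapse caused by one extra generator feature (Theorem~\ref{converse}).
\end{itemize}

\section{Cooperative Networks with Matched Capacity}

Contexts $x$ and outputs $y$ range over finite sets $\mathcal X$ and $\mathcal Y$, and contexts have a fixed law $p_x>0$. Unconditional generation is the case of a single context. We identify a conditional distribution $p(y|x)$ with the joint distribution $p_x(x)p(y|x)$. Let $\Omega$ be the support of $p_0$ and $S$ that of $p_d$. As in \citet{gcn}, we assume $S\subseteq\Omega$. Nothing else is asked of $p_d$, which may be the empirical distribution of a training set.

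Let $\F\subseteq\mathbb R^\Omega$ be a linear space containing the functions of $x$ alone. In other words, $\F$ is spanned by arbitrary features and one bias per context. With $\sigma(s)=1/(1+e^{-s})$ and a \emph{backbone} $\psi\in\mathbb R^\Omega$, define
\[
\D=\mathrm{cl}\{\sigma(f):f\in\F\},\qquad
\G(\psi)=\mathrm{cl}\bigl\{p:\ p(y|x)\propto e^{\psi(x,y)+g(x,y)},\ g\in\F\bigr\}.
\]
We call $g$ the \emph{head} of the generator. Taking closures ensures that all optimizers exist. The discriminator objective, and its advantage over random guessing, are
\[
L(p,D)=\E_{p_d}[\log D]+\E_p[\log(1-D)],\qquad
J(p)=\log4+\max_{D\in\D}L(p,D)\in[0,\log4].
\]
Algorithm~\ref{algo} is the GCN iteration for these families. The backbones $\psi_t$ may depend on the past in any way.

\begin{algorithm}[h]
\caption{\textit{GCN with matched capacity}}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a generator $p_0$ and a feature space $\F$.
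\FOR{$t=1,2,\dots$}
\STATE $D_t\leftarrow\argmax_{D\in\D}L(p_{t-1},D)$
\STATE $p_t\leftarrow\argmin_{p\in\G(\psi_t)}KL(q_t\|p)$, where $q_t\propto p_{t-1}D_t$ on $\Omega$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Under \eqref{ideal}, the ratio $p_d/p_t$ obeys an affine recursion at each output, which is what the original proof uses. No such recursion is available here, and $p_d$ is usually out of reach. The natural target is the best generator in the family,
\[
p_t^*=\argmin_{p\in\G(\psi_t)}KL(p_d\|p).
\]
Our main result says that GCN finds it (proof in Appendix~\ref{app:main}).

\begin{theorem}\label{main}
Let $p_d$, $p_0$ and $\F$ be as above, and let $\sup_t\|\psi_t\|_\infty<\infty$. Then $p_t$ and $p_t^*$ are uniquely defined, and no mode is lost:
\[
C=\sup_{t\geq1}\ \max_S\ \frac{p_d}{p_t}<\infty .
\]
Moreover, with $\alpha=C/(1+C)<1$, we have $J(p_t)\le\alpha^{t-1}\log4$ for all $t\ge1$, and
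\[
KL(p_d\|p_t)-\min_{p\in\G(\psi_t)}KL(p_d\|p)=KL(p_t^*\|p_t)=O(\alpha^t).
\]
In particular, for a fixed backbone $\psi$, the iterates converge geometrically to the MLE $p^*$ in $\G(\psi)$, which is $p_d$ whenever $p_d\in\G(\psi)$.
\end{theorem}

For finite $\mathcal Y$, the theorem of \citet{gcn} is the special case of one context and $\F=\mathbb R^\Omega$. Infinite $\mathcal Y$ is treated in Section~\ref{sec:count}.

To describe the mechanism, let $\kl(a\|b)$ be the KL divergence between Bernoulli laws, and let $z_t(x)=\E_{p_{t-1}}[D_t\,|\,x]$ be the partition function in context $x$. For $t\ge2$ we prove that
\begin{equation}\label{descent}
J(p_{t-1})-J(p_t)=\E_{p_{t-1}}\kl(D_t\|z_t)+\E_{p_t}\kl(z_t\|D_{t+1})+\E_{p_d}\kl(D_t\|D_{t+1}).
\end{equation}
So the GAN objective never increases, although line 4 optimizes a different criterion and has no step size. This alone does not give convergence, because the right-hand side also vanishes at collapsed generators such as point masses. The second half of the proof shows that collapsed states repel the iterates.

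The constant $C$ depends on the run. The eventual speed depends only on the target, as the next theorem shows (proof in Appendix~\ref{app:rate}). Write $V_p(g)=\E_{x\sim p_x}\mathrm{Var}_p(g\,|\,x)$ and, for a fixed backbone,
\begin{equation}\label{rho}
\rho=1-\frac12\ \min_{g\in\F:\,V_{p^*}(g)>0}\ \frac{V_{p^*}(g)}{V_{(p_d+p^*)/2}(g)}\ \in[0,1).
\end{equation}
If no such $g$ exists, then $p_1=p^*$ and we set $\rho=0$.

\begin{theorem}\label{rate}
For a fixed backbone $\psi$,
\[
KL(p^*\|p_{t+1})\le(\rho^2+o(1))\,KL(p^*\|p_t),
\]
and no factor smaller than $\rho^2$ bounds the one-step contraction on a neighborhood of $p^*$ in $\G(\psi)$. If $p_d\in\G(\psi)$, then, whatever the features,
\[
KL(p_d\|p_{t+1})=\bigl(\tfrac14+o(1)\bigr)\,KL(p_d\|p_t).
\]
\end{theorem}

With a single context, $\rho=\kappa/(1+\kappa)$, where $\kappa$ is the largest ratio $\mathrm{Var}_{p_d}(g)/\mathrm{Var}_{p^*}(g)$ over $\F$. Misspecification therefore slows the final phase only to the extent that the model underestimates the variance of its own features.

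\section{Cooperating for NLG with Limited Capacity}

\subsection{Learning algorithm}

The practical algorithm of \citet{gcn} for natural language generation (NLG) bounds the sequence length, so $\mathcal Y$ is finite. It normalizes its importance weights over a whole batch, across contexts, so its population target is the jointly normalized $q_t$ of line 4.

Theorem~\ref{main} applies at two levels. At the sequence level, $\psi$ may be the log-probability of any softmax language model, and $\F$ may be spanned by the frozen features of the discriminator. The generator is then a residual energy-based model \citep{bakhtin} with a linear head. The language model can be trained too, by any method that keeps its log-probabilities bounded, as long as the head is fitted last. In particular, the theorem covers exact minimization over any family $\bigcup_{\psi\in\Psi}\G(\psi)$ with $\Psi$ bounded, however non-convex. At the token level, $x$ may be a prefix from the training set and $y$ the next token. Then $\G(\psi)$ is an ordinary softmax output layer.

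\subsection{Inexact training}

Neither problem in Algorithm~\ref{algo} has to be solved exactly (proof in Appendix~\ref{app:inexact}).

\begin{theorem}\label{inexact}
Fix $\psi$ and assume $p^*>0$ on $\Omega$. For every $r\in(\rho,1)$ there are $\bar\epsilon>0$ and $K<\infty$, depending on $(p_0,p_d,\F,\psi,r)$, with the following property. Suppose that $D_t\in\D$ and $p_t\in\G(\psi)$ come within $\epsilon_t\le\bar\epsilon$ of the optimal values in lines 3 and 4, where $q_t$ is built from the inexact $D_t$. Then
\[
KL(p^*\|p_t)\le K\Bigl(r^{2t}+\sum_{s=1}^t r^{2(t-s)}\epsilon_s\Bigr)\qquad\text{for all }t\ge1.
\]
\end{theorem}

Errors therefore do not accumulate. Below the threshold $\bar\epsilon$, a constant error $\epsilon$ leaves an $O(\epsilon)$ gap, and errors tending to zero at any speed give convergence.

\subsection{Unbounded lengths}\label{sec:count}

The original theorem can also be read on a countable set of texts. For completeness, we give it a rate in that setting as well (proof in Appendix~\ref{app:count}).

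\begin{proposition}\label{count}
Let $\mathcal Y$ be countable, with a single context and $p_0>0$ on $S$. Under \eqref{ideal}, the total variation distance between $p_t$ and $p_d$ is at most $\E_{p_d}[\min(1,2^{-t}p_d/p_0)]$, which tends to $0$.
\end{proposition}

\section{Mismatched Capacities}

One might expect extra capacity in either network to be harmless. To examine this, take a single context and two linear spaces $\F,\F'\subseteq\mathbb R^{\mathcal Y}$ containing the constants, with $\dim\F'\ge2$. The discriminator uses $\F$ as before. The generator now ranges over $\G'=\mathrm{cl}\{p\propto p_0e^h:h\in\F'\}$. The following is proved in Appendix~\ref{app:converse}.

\begin{theorem}\label{converse}
(a) GCN converges to the MLE in $\G'$ for all positive $p_0$ and $p_d$ if and only if $\F=\F'$.

(b) On four outputs, there are spaces $\F\subset\F'$ of dimensions $2$ and $3$, and positive $p_0$ and $p_d$ with $p_d\in\G'$, such that $p_t$ converges to a point mass.
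\end{theorem}

In (b), the discriminator gives its highest score to the missing mode at every iteration, but the projection removes more mass from that mode than the reweighting adds. This run is also an instance of Algorithm~\ref{algo} with $\psi_t=\log p_t$. Hence the boundedness assumption in Theorem~\ref{main} cannot be dropped.

\section{Related Work}

The convergence arguments of \citet{gan} and \citet{gcn} work in the space of all distributions. \citet{flokas} prove convergence of continuous-time gradient dynamics for discrete GANs whose generator can represent the data.

Reweighting a density by successive classifiers goes back at least to \citet{tu} and was developed by \citet{grover}. \citet{cranko} obtain geometric rates under weak learning and dominance assumptions, and \citet{husain} study the generalization of discriminator-refined models. In the boosting schemes, the model gains a factor at each round and is never projected onto a fixed family. Theorem~\ref{converse}(b) shows that the projection can change the outcome entirely.

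For restricted discriminators, \citet{lbc} and \citet{lc} characterize the solutions of the game through moment matching and duality. Closest to our setting, \citet{overkill} pair a log-linear generator with distinguishers built from its features and identify the solution with the MLE. We take that pairing, and the identity of the limit, from this line of work. They also give a convergent boosting procedure, which increases the likelihood directly through exponential tilts of a prescribed size. Our results concern the GCN update itself, with its sigmoid weights and its projection.

Several tools in the proofs are classical. The first relation in \eqref{balance} below is the exact balance property of logistic overlap weights \citep{li}. Formula \eqref{fy} underlies the entropy dual of logistic regression \citep{collins}, and our use of it is in the spirit of alternating minimization \citep{ct}. The facts on faces and on closures of exponential families are standard \citep{cm,geiger}, and we reprove the few that we need. We have not found identity \eqref{descent}, the repulsion argument or the converse in earlier work.

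\section{Conclusion}

Among log-linear architectures, GCN converges to the maximum-likelihood generator for all data exactly when the two networks share their features. Convergence is then geometric and stable under small errors. Our analysis has limits. The constant $C$ comes from a compactness argument and is not explicit. The discriminator features are frozen and include one bias per context. We also do not cover training with a single stochastic gradient step per iteration. An explicit bound on $C$ for structured families such as $n$-gram models, and an extension to learned discriminator features, are natural next steps.

\appendix
\section{Appendix}

\subsection{Proof for Theorem~\ref{main}}\label{app:main}

Write $\ip{\nu}{g}=\sum_\Omega\nu g$, and write $\nu\equiv\nu'$ when $\ip{\nu}{g}=\ip{\nu'}{g}$ for all $g\in\F$. A \emph{face} is a set $\{\ell=0\}$ with $\ell\in\F$ and $\ell\ge0$. Adding two such functions shows that faces are closed under intersection. So there is a smallest face $\Omega_0=\{\ell_0=0\}$ containing $S$. Since $\F$ contains the functions of $x$, normalizing constants can be absorbed into the head. Every element of $\G(\psi)$ is thus a limit of joint distributions $e^{\psi+g}$ with $g\in\F$.

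\begin{lemma}\label{face}
(a) If a sequence $g_k\in\F$ is bounded on $A\subseteq\Omega$, there is a bounded sequence $b_k\in\F$ with $b_k=g_k$ on $A$.

(b) If $e^{\psi_k+g_k}\to\nu\in\mathbb R^\Omega$ with $g_k\in\F$ and $\psi_k$ bounded, then $\{\nu>0\}$ is a face.
\end{lemma}
\begin{proof}
For (a), apply a linear right inverse of the restriction map $\F\to\F|_A$. For (b), take $A=\{\nu>0\}$. Then $g_k$ is bounded on $A$ and tends to $-\infty$ elsewhere. For large $k$, the function $b_k-g_k$ is zero on $A$ and positive elsewhere.
\end{proof}

\begin{lemma}\label{wellposed}
For $t\ge1$, the generators $p_t$ and $p_t^*$ are unique, have support $\Omega_0$, and have the form $e^{\psi_t+g}$ on $\Omega_0$ with $g\in\F$. Also $D_t=\sigma(f_t)$ on $\Omega_0$ for some $f_t\in\F$, and
\begin{equation}\label{balance}
p_d(1-D_t)\ \equiv\ p_{t-1}D_t\ \equiv\ z_tp_t,\qquad\quad p_t^*\equiv p_d .
\end{equation}
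\end{lemma}
\begin{proof}
By induction, $p_{t-1}>0$ on $\Omega_0$. All optimizers exist by compactness and semicontinuity, and their values are finite.

\emph{Discriminator.} Replacing $f$ by $f-M\ell_0$ and letting $M\to\infty$ shows that $\D$ is stable under multiplication by the indicator of $\Omega_0$. Optimality therefore forces $p_{t-1}D_t=0$ outside $\Omega_0$. What remains of the objective is
\[
\sum_{\Omega_0}\bigl[p_d\log\sigma(f)+p_{t-1}\log\sigma(-f)\bigr],
\]
which is strictly concave on $\F|_{\Omega_0}$. It tends to $-\infty$ along every ray. Otherwise some direction $f$, nonzero on $\Omega_0$, would satisfy $f\le0$ on $\Omega_0$ and $f=0$ on $S$. For large $M$, the function $M\ell_0-f$ would then define a smaller face containing $S$. Hence the superlevel sets are compact, and $D_t=\sigma(f_t)$ on $\Omega_0$ for the unique maximizer $f_t|_{\Omega_0}$. Stationarity is the first relation in \eqref{balance}.

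\emph{Generator.} Let $\nu$ be $p_{t-1}D_t$ or $p_d$. Its support lies between $S$ and $\Omega_0$, and so meets every context. Let $p$ maximize $\ip{\nu}{\log p}$ over $\G(\psi_t)$. Then $p>0$ on $S$, hence on $\Omega_0$ by Lemma~\ref{face}(b). Conditioning each $p(\cdot|x)$ on $\Omega_0$ stays in $\G(\psi_t)$, again by subtracting $M\ell_0$. This strictly improves the objective unless $p$ vanishes outside $\Omega_0$. So $p$ has support $\Omega_0$, and there $\log p-\psi_t$ lies in the closed space $\F|_{\Omega_0}$.

Tilting $p(\cdot|x)$ by $e^{sg}$ and differentiating at $s=0$ gives $\nu\equiv zp$, where $z(x)=\sum_y\nu(x,y)/p_x(x)>0$. These are the other two relations in \eqref{balance}. Finally, a second maximizer $p'\ne p$ would give $\ip{\nu}{\log(p/p')}=\ip{zp}{\log(p/p')}>0$, which is impossible.
\end{proof}

From $p_1$ on, everything takes place on $\Omega_0$. We therefore replace $\Omega$ by $\Omega_0$ and $\F$ by its restriction, and consider $t\ge2$. Now $p_{t-1}>0$ and $0<D_t,z_t<1$. Moreover, \emph{no proper face contains $S$}, since adding $M\ell_0$ lifts any face of the restricted space to a face of the original one.

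Let $H$ be the binary entropy. For $D=\sigma(f)$ and any $a\in[0,1]$, expanding the definitions gives
\begin{equation}\label{fy}
\begin{aligned}
-\log D&=-(1-a)f+H(a)+\kl(a\|D),\\
-\log(1-D)&=af+H(a)+\kl(a\|D).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:descent}
Identity \eqref{descent} holds. Moreover, if $p_d\le c\,p_{t-1}$, then $J(p_t)\le\frac{c}{1+c}J(p_{t-1})$.
\end{lemma}
\begin{proof}
Expand $L(p_{t-1},D_t)$ with $a=D_t$ in both lines of \eqref{fy}. The terms linear in $f_t$ cancel by \eqref{balance}, so
\[
J(p_{t-1})=\log4-\ip{p_d+p_{t-1}}{H(D_t)}=\ip{p_d+p_{t-1}}{\kl(D_t\|\tfrac12)}.
\]
Next expand $L(p_t,D_{t+1})$ with $a=D_t$ in the first line and $a=z_t$ in the second. The terms linear in $f_{t+1}$ cancel because $p_d(1-D_t)\equiv z_tp_t$, so
\[
J(p_t)=\log4-\ip{p_d}{H(D_t)+\kl(D_t\|D_{t+1})}-\ip{p_t}{H(z_t)+\kl(z_t\|D_{t+1})}.
\]
The generators $p_t$ and $p_{t-1}$ have the same context marginal, and $z_t$ is the conditional mean of $D_t$ under $p_{t-1}$. Hence
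\[
\ip{p_t}{H(z_t)}-\ip{p_{t-1}}{H(D_t)}=\ip{p_{t-1}}{\kl(D_t\|z_t)}.
\]
Subtracting the two expressions for $J$ gives \eqref{descent}.

Testing the first relation in \eqref{balance} with the indicator of a context shows that $D_t$ has conditional mean $\frac12$ under $(p_d+p_{t-1})/2$. The mean minimizes $b\mapsto\E\,\kl(D_t\|b)$ in each context. Therefore
\[
J(p_{t-1})\le\ip{p_d+p_{t-1}}{\kl(D_t\|z_t)}\le(1+c)\ip{p_{t-1}}{\kl(D_t\|z_t)}\le(1+c)\bigl(J(p_{t-1})-J(p_t)\bigr).\qedhere
\]
\end{proof}

It remains to keep $p_t$ away from zero. Put $u_t=1-D_t$. We first describe the only way in which mass could be lost.

\begin{lemma}\label{limit}
There is a face $F$ such that $\liminf_t p_t>0$ on $F$, the logits $f_t$ are bounded on $F$, $u_t\to0$ on $S\setminus F$, and
\[
z_t(x)\ \to\ z(x)=\frac{p_d(F|x)}{1+p_d(F|x)}\le\frac12\qquad\text{for every }x.
\]
\end{lemma}
\begin{proof}
Since $J\ge0$, the right-hand side of \eqref{descent} is summable over $t$. Pinsker's inequality then gives
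\begin{equation}\label{regular}
u_{t+1}-u_t\to0\ \text{ on }S,\qquad p_t\,(D_{t+1}-z_t)^2\to0\ \text{ on }\Omega.
\end{equation}
Take a subsequence along which $(u_t,z_t,z_tp_t)\to(u,z,\nu)$. As $\log z_t\in\F$ and the backbones are bounded, Lemma~\ref{face}(b) shows that $F=\{\nu>0\}$ is a face, say $F=\{\ell=0\}$. By \eqref{balance}, $p_du\equiv\nu$. Testing with $\ell$ gives $u=0$ on $S\setminus F$.

On $F$, the values $p_t\ge z_tp_t$ stay away from zero along the subsequence. So \eqref{regular} gives $u=1-z$ on $S\cap F$. Testing $p_du\equiv\nu$ with the indicator of $x$ now gives $z(x)=(1-z(x))\,p_d(F|x)$, which is the stated formula.

Thus $u|_S$ is determined by $F$, and the bounded sequence $u_t|_S$ has finitely many limit points. Its increments tend to zero, so it converges. So does $z_t(x)$, which equals $\E_{p_d}[u_t|x]$ by \eqref{balance}.

Any two limit points of $z_tp_t$ consequently satisfy $\nu\equiv\nu'$. Testing with the functions that define their supports shows that these supports coincide. So $F$ does not depend on the subsequence, and $\liminf_tz_tp_t>0$ on $F$. By \eqref{regular}, $D_{t+1}\to z\in(0,\frac12]$ on $F$, so the logits are bounded there.
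\end{proof}

\begin{lemma}\label{repel}
The face in Lemma~\ref{limit} is $F=\Omega$.
\end{lemma}
\begin{proof}
Suppose that $B=\Omega\setminus F$ is nonempty. Then $B$ meets $S$, because no proper face contains $S$. Let $B_0\subseteq B$ consist of the points whose context does not meet $F$, and let $B_1=B\setminus B_0$. Then $z=0$ on $B_0$. On $B_1$ we have $z>0$, because $z>0$ on $F$. Define
\[
a_t=\sum_{B\cap S}p_du_t,\qquad N_t=\sum_{B\cap S}p_dH(u_t)+\sum_{B_0}p_dH(z_t).
\]
In the last sum, $p_d$ can be replaced by any generator, since $B_0$ consists of whole contexts. We have $N_t>0$ and $N_t\to0$. Also $a_t=o(N_t)$, because $s/H(s)\to0$ as $s\to0$. We will show that $N_t$ eventually increases, which is a contradiction.

Test \eqref{balance} with the function $\ell$ defining $F$, which is positive on the finite set $B$. This yields
\begin{equation}\label{small}
\sum_Bp_tD_{t+1}=O(a_{t+1}),\qquad\sum_Bp_tz_t=O(a_t),\qquad\text{and hence}\qquad\sum_{B_1}p_t=O(a_t).
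\end{equation}
By Lemma~\ref{face}(a), $f_{t+1}=n_t+b_t$, where $n_t\in\F$ vanishes on $F$ and $b_t$ is bounded uniformly in $t$. In the next two sums, the contribution of $n_t$ is zero by \eqref{balance}, and that of $b_t$ is controlled by \eqref{small}:
\begin{equation}\label{linear}
\sum_B(p_tD_{t+1}-p_du_{t+1})f_{t+1}=O(a_{t+1}),\qquad\sum_B(p_tz_t-p_du_t)f_{t+1}=O(a_t).
\end{equation}

We now estimate in two ways the loss of $D_{t+1}$ on $B$,
\[
W_t=-\sum_B\bigl[p_d\log D_{t+1}+p_t\log(1-D_{t+1})\bigr].
\]
First take $a=D_{t+1}$ in both lines of \eqref{fy}. By \eqref{linear},
\[
W_t=\sum_{B\cap S}p_dH(u_{t+1})+\sum_Bp_tH(D_{t+1})+O(a_{t+1})\le N_{t+1}+O(a_t+a_{t+1}).
\]
The inequality uses \eqref{small} on $B_1$. On $B_0$ it uses Jensen's inequality in each context, where $D_{t+1}$ has mean $z_{t+1}$ under $p_t$.

Next take $a=1-\frac32u_t$ in the first line of \eqref{fy}, on $B\cap S$, and $a=\frac32z_t$ in the second. Both lie in $[0,1]$ for large $t$, since $u_t\to0$ on $B\cap S$ and $z\le\frac12$. Dropping nonnegative terms and using \eqref{linear} gives
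\[
W_t\ge\sum_{B\cap S}p_dH(\tfrac32u_t)+\sum_{B_0}p_tH(\tfrac32z_t)-O(a_t)\ge\bigl(\tfrac32-o(1)\bigr)N_t,
\]
because $H(\frac32s)/H(s)\to\frac32$ as $s\to0$.

Together, the two estimates give $(1+o(1))N_{t+1}\ge(\frac32-o(1))N_t$. So $N_{t+1}>N_t>0$ for all large $t$, contradicting $N_t\to0$.
\end{proof}

We can now prove the theorem. By Lemmas~\ref{limit} and~\ref{repel}, $m=\inf_{t\ge1}\min_\Omega p_t>0$. Hence $C<\infty$, and Lemma~\ref{lem:descent} gives $J(p_t)\le\alpha^{t-1}J(p_1)\le\alpha^{t-1}\log4$.

Let $g=\log(p_t^*/p_t)\in\F$. Since $p_t^*\equiv p_d$,
\[
KL(p_d\|p_t)-KL(p_d\|p_t^*)=\ip{p_d}{g}=\ip{p_t^*}{g}=KL(p_t^*\|p_t).
\]
We may assume $s=\|g\|_\infty>0$. Put $\Delta=\ip{p_d-p_t}{g}=\ip{p_t}{(e^g-1)g}$. Looking at a point where $|g|=s$ gives $\Delta\ge ms(1-e^{-s})$. On the other hand, $\log\sigma(v)\ge-\log2+v/2-v^2/8$ for all real $v$. Applying this to the discriminator $\sigma(\Delta g/s^2)$ gives $J(p_t)\ge\Delta^2/(4s^2)$. Hence
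\[
ms(1-e^{-s})\le\Delta\le2s\sqrt{J(p_t)} .
\]
As $J(p_t)\to0$, it follows that $s=O(\sqrt{J(p_t)})$ and $\Delta=O(J(p_t))$. Finally, $\Delta=KL(p_t^*\|p_t)+KL(p_t\|p_t^*)$, so $KL(p_t^*\|p_t)=O(\alpha^t)$. \qed

\subsection{Proof for Theorem~\ref{rate}}\label{app:rate}

We keep the restriction to $\Omega_0$. Let $E=\{g\in\F:\E_{p^*}[g|x]=0\text{ for all }x\}$, so that $\F$ is the direct sum of $E$ and the functions of $x$. The case $E=\{0\}$ is trivial. Let $A$ and $Q$ be the bilinear forms on $E$ associated with $V_{p^*}$ and $V_{(p_d+p^*)/2}$. The form $A$ is positive definite, and $2Q\ge A$ because variance is concave in the distribution. Put $\|g\|^2=A(g,g)$.

The positive generators in $\G(\psi)$ are $p^g(y|x)\propto p^*(y|x)e^{g(x,y)}$ for $g\in E$. They satisfy
\begin{equation}\label{quad}
p^g=p^*(1+g)+O(\|g\|^2),\qquad KL(p^*\|p^g)=\tfrac12\|g\|^2+O(\|g\|^3).
\end{equation}
Both optimization problems have nonsingular Hessians, in $f\in\F$ and $g\in E$ respectively. By the implicit function theorem, the optimal logit $f$ against $p^g$ and the parameter $T(g)$ of the next generator are smooth in $g$. Both vanish at $g=0$, because $p^*\equiv p_d$.

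We linearize \eqref{balance} using $\sigma(f)=\frac12+\frac f4+O(f^3)$. The equalities in this paragraph hold up to $O(\|g\|^2)$. The first relation becomes $(p_d+p^*)f\equiv-2p^*g$. Testing with functions of $x$ shows that $f$ is conditionally centered under $(p_d+p^*)/2$. So the component $\bar f$ of $f$ in $E$ satisfies
\[
Q(\bar f,k)=-A(g,k)\qquad\text{for all }k\in E.
\]
The second relation, tested with $k\in E$, becomes $A(\frac g2+\frac{\bar f}4,k)=\frac12A(T(g),k)$. That is, $T(g)=g+\bar f/2$.

We conclude that
\begin{equation}\label{jac}
T(g)=\bigl(I-\tfrac12Q^{-1}A\bigr)g+O(\|g\|^2).
\end{equation}
The linear part is self-adjoint for $A$. Its eigenvalues lie in $[0,1)$, and the largest is $\rho$ by \eqref{rho}. Its operator norm is therefore $\rho$.

By Theorem~\ref{main} the parameters of $p_t$ tend to $0$, so \eqref{quad} and \eqref{jac} give the upper bound. Letting $g\to0$ along a top eigenvector shows that $\rho^2$ cannot be lowered. If $p_d=p^*$, then $Q=A$ and $T(g)=g/2+O(\|g\|^2)$, which gives the factor $\frac14$. \qed

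\subsection{Proof for Theorem~\ref{inexact}}\label{app:inexact}

Here $\Omega_0=\Omega$, and we use the notation of Appendix~\ref{app:rate}. The exact update is a smooth map $p\mapsto\widetilde T(p)\in E$ on all positive generators, with $\widetilde T(p^g)=T(g)$. By Theorem~\ref{main}, the closure of the exact orbit from $p_0$ has a compact neighborhood $\mathcal K$ consisting of positive generators.

For $p_{t-1}\in\mathcal K$, the discriminator objective is concave in $f$. Its Hessian is uniformly negative definite on a unit ball around the maximizer. For small $\bar\epsilon$, every $\epsilon_t$-optimal logit therefore lies within $O(\sqrt{\epsilon_t})$ of the exact one. By taking limits, this covers all $\epsilon_t$-optimal elements of the closure $\D$.

The resulting $q_t$ is within $O(\sqrt{\epsilon_t})$ of the exact target and ranges over a compact set of positive distributions. The same argument then applies to line 4. So $p_t=p^{g_t}$ with
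\begin{equation}\label{pert}
\|g_t-\widetilde T(p_{t-1})\|\le K_1\sqrt{\epsilon_t}\qquad\text{whenever }p_{t-1}\in\mathcal K .
\end{equation}

Fix $r'\in(\rho,r)$. By \eqref{jac}, there is $\delta>0$ such that $\|g\|\le\delta$ implies $p^g\in\mathcal K$ and $\|T(g)\|\le r'\|g\|$. The exact orbit reaches $\|g\|\le\delta/2$ at some time $t_0\geq1$. By \eqref{pert} and continuity, for small $\bar\epsilon$ the inexact orbit stays in $\mathcal K$ up to time $t_0$ and has $\|g_{t_0}\|\le\delta$.

Require also $K_1\sqrt{\bar\epsilon}\le(1-r')\delta$. By induction, $\|g_t\|\le r'\|g_{t-1}\|+K_1\sqrt{\epsilon_t}\le\delta$ for all $t>t_0$. Young's inequality gives $\|g_t\|^2\le r^2\|g_{t-1}\|^2+K_2\epsilon_t$. Iterating and applying \eqref{quad} proves the bound, with the first $t_0$ steps absorbed into $K$. \qed

\subsection{Proof for Proposition~\ref{count}}\label{app:count}

On $S$, the ratio $r_t=p_d/p_t$ satisfies $r_t=z_t(1+r_{t-1})$, which is the recursion of \citet{gcn}. The inequality $ab/(a+b)\le(a+b)/4$ gives
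\[
z_t=\sum_S\frac{p_d\,p_{t-1}}{p_d+p_{t-1}}\le\frac12 .
\]
(This also justifies the step $\prod_tz_t=0$ in their proof, for which $z_t<1$ alone would not suffice.) By induction, $r_t\le1+2^{-t}r_0$. The total variation distance equals $\E_{p_d}[(1-1/r_t)_+]$, so it is at most $\E_{p_d}[\min(1,2^{-t}r_0)]$. This tends to $0$ by dominated convergence. \qed

\subsection{Proof for Theorem~\ref{converse}}\label{app:converse}

For positive $p_0$ and $p_d$, the two halves of the proof of Lemma~\ref{wellposed} apply separately to $\F$ and $\F'$. So the iterates are positive, and the update is smooth by the implicit function theorem. The generator $p_t$ is the unique member of $\G'$ with the same $\F'$-moments as $q_t$. The MLE is the unique member with the same $\F'$-moments as $p_d$.

\paragraph{Part (a).} If $\F=\F'$, apply Theorem~\ref{main} with $\psi=\log p_0$.

If $\F'\not\subseteq\F$, choose a vector $c$ orthogonal to $\F$ but not to $\F'$, and let $p_d=p_0+\epsilon c$ for a small $\epsilon>0$. Then $D_t=\frac12$ and $p_t=p_0$ for all $t$, but $p_0$ is not the MLE.

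The remaining case is $\F'\subsetneq\F$. Fix $k\in\F\setminus\F'$ and a nonconstant $h\in\F'$. Let $R(p)=\min_{g\in\F'}\E_p[(k-g)^2]$. For positive $p$, let $s_p\in\F$ be the residual of this regression.

\begin{lemma}
There is a positive $p$ with $\mathrm{Cov}_p(s_p^2,h)\ne0$.
\end{lemma}
\begin{proof}
By the envelope theorem, this covariance is the derivative of $R$ along $p^{(\tau)}\propto pe^{\tau h}$ at $\tau=0$. If it always vanished, $R$ would be constant along each such curve.

Let $A_+$ and $A_-$ be the disjoint sets on which $h$ is maximal and minimal. As $\tau\to\pm\infty$, we have $R(p^{(\tau)})\to R(p(\cdot|A_\pm))$. Indeed, $R$ is upper semicontinuous, and $R(p^{(\tau)})\ge p^{(\tau)}(A_\pm)\,R(p(\cdot|A_\pm))$. Thus $R(p)=R(p(\cdot|A_+))=R(p(\cdot|A_-))$ for every positive $p$.

The two conditional distributions can be prescribed independently, so $R$ would be constant on positive distributions. This is impossible, since $0<R(p)\le\mathrm{Var}_p(k)$ and the variance can be arbitrarily small.
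\end{proof}

Take such a $p$, write $s=s_p$, and center $h$ under $p$. Let $p_0=p$ and $p_d=p(1+\epsilon s)$. Since $s$ is orthogonal to $\F'$ in $L^2(p)$, for small $\epsilon>0$ this is a positive distribution whose MLE is $p$. Write $D_1=\frac12+e$. The stationarity condition of the discriminator reads
\[
\E_p[(2+\epsilon s)\,e\,g]=\tfrac\epsilon2\,\E_p[sg]\qquad\text{for all }g\in\F .
\]
The logit $f_1$ is smooth in $\epsilon$ and vanishes at $\epsilon=0$. Since $s\in\F$, this gives $f_1=\epsilon s+O(\epsilon^2)$, hence $e=\epsilon s/4+O(\epsilon^2)$. Now take $g=h$ and use $\E_p[sh]=0$:
\[
\E_p[D_1h]=\E_p[eh]=-\tfrac\epsilon2\,\E_p[seh]=-\tfrac{\epsilon^2}8\,\E_p[s^2h]+O(\epsilon^3).
\]
This is nonzero for small $\epsilon$, so $\E_{p_1}[h]=\E_{q_1}[h]\ne\E_p[h]$. The MLE is thus not a fixed point of the continuous update, and cannot be the limit of the iterates.

\paragraph{Part (b).} Let $\mathcal Y=\{0,1,2,3\}$ and
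\[
p_d=\tfrac1{10}(1,1,1,7),\qquad\varphi=(0,-2,-1,1),\qquad\F=\mathrm{span}(1,\varphi).
\]
Against the point mass at $0$, the discriminator objective has a negative definite Hessian. It tends to $-\infty$ along every ray, since no nonzero $f\in\F$ has $f\ge0$ and $f(0)\le0$. Let $\bar D=\sigma(\beta+w\varphi)$ be its maximizer. By the implicit function theorem, the optimal discriminator against $p$ tends to $\bar D$ as $p(0)\to1$.

Stationarity in $w$ gives $\E_{p_d}[(1-\bar D)\varphi]=0$. If $w\le0$, this expectation would be at least $\sigma(-\beta)\E_{p_d}[\varphi]>0$. Hence $w>0$. Put $\lambda_i=\bar D(i)/\bar D(0)$. Since $\log\sigma$ is increasing and strictly concave,
\[
\lambda_1<\lambda_2^2<\lambda_2<1<\lambda_3 .
\]
Choose $a\ge2$ so large that $\gamma=\lambda_1^a\lambda_2^{-2a-1}<\lambda_1$. Let $c=(-a-2,\,-a,\,2a+1,\,1)$ and $\F'=c^\perp$, which contains $\F$. Consider the log-linear family through $p_d$ with feature space $\F'$. Its positive members are the distributions with $\ip{c}{\log p}=\ip{c}{\log p_d}$, that is,
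\begin{equation}\label{surface}
p(3)=K_0\,p(0)^{a+2}\,p(1)^a\,p(2)^{-2a-1}
\end{equation}
for a constant $K_0>0$. Let $U_\delta$ be the set of those members that satisfy
\[
p(1)\le\delta,\qquad p(2)\le\delta,\qquad p(3)\le\delta\min(p(1),p(2)).
\]
It is nonempty: fix $p(2)/p(0)=\delta$ and let $p(1)/p(0)$ be small.

Let $p\in U_\delta$, with optimal discriminator $D$, target $q\propto pD$ and next iterate $p'$. All limits below are as $\delta\to0$, uniformly over $U_\delta$. Moment matching gives $p'=q+\tau c$, where $\tau$ solves
\[
\ip{c}{\log(q+\tau c)}=\ip{c}{\log p}.
\]
The left side increases with $\tau$. At $\tau=0$ it exceeds the right side by $\ip{c}{\log D}\to\log(\lambda_3/\gamma)>0$. Hence $\tau<0$ for small $\delta$. Also $\tau>-q(3)$, because $p'(3)>0$. So $|\tau|=O(\delta)\min_{i\le2}q(i)$.

It follows that $p'(i)/p(i)\to\lambda_i$ for $i=0,1,2$, and then $p'(3)/p(3)\to\gamma$ by \eqref{surface}. Recall that $\gamma<\lambda_1<\lambda_2<1$. For small $\delta$, the update therefore maps $U_\delta$ into itself and multiplies $p(1)$, $p(2)$ and $p(3)$ by factors uniformly below $1$. For any $p_0\in U_\delta$, we have $p_d\in\G'$, and $p_t$ converges to the point mass at $0$. \qed

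\end{document}
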